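# Optimal Error Exponents for Controlling Unknown Linear Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a linear diffusion fails if the energy of its state and input over $[0,T]$ exceeds a budget. We ask how fast the probability of failure can decay when the drift matrices are unknown. For every compact convex class of stabilizable systems, with no stabilizing gain given, we determine the best exponential tail bounds that one policy can meet on all systems at once. Equivalently, we solve the ergodic risk-sensitive adaptive control problem for every risk parameter below the point where its value becomes infinite. The value is a maximum over priors, subject to a Riccati inequality in which the prior covariance is subtracted from the cost.

Three consequences follow. Learning is free in the worst case over the class. If the input matrix is known and the risk parameter is small, it is free at every system. If both drift matrices are unknown, it has a definite price: the locally optimal exponent for exceeding the optimal average cost by a small $\varepsilon$ is $\varepsilon^2/[8(\operatorname{tr}S+q\overline\lambda(S))]$. Here $q$ is the number of inputs and $S$ is an explicit matrix. Knowing the system removes the term $q\overline\lambda(S)$. Policies with sublinear regret have exponent zero.

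## 1. Introduction

A controller that learns while it operates is usually judged by its regret. In insulin delivery or flight control, the probability that a run goes badly matters at least as much. For a known linear diffusion, risk-sensitive control gives the best exponential bounds on this probability. For an unknown one there is a further way to fail: the noise can imitate a different system and mislead the learner.

Faradonbeh, Shirani and Bayati (2022) address both regret and reliability for diffusions with unknown drift. They show that Thompson sampling (TS), after probing under a given stabilizing gain, returns a destabilizing gain with exponentially small probability. They also give a square-root regret bound. They close by pointing to a trade-off between reliability and the cost of exploration, and by asking about robust control over a family of drift matrices. How reliable a learning controller can be is left open.

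This paper answers that question. We measure failure on the trajectory itself, so that instability, a poor gain and excessive probing are all charged to one budget. This is a dual control problem, since each input both regulates the system and reveals it. Such problems rarely have exact solutions. On the exponential scale, this one does.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 characterizes the achievable tail bounds, and Section 5 computes the price of learning. Section 6 concludes. Auxiliary lemmas are proved in the appendices.

### 1.1 An Illustrative Example

Consider $dx=(ax+bu)\,dt+dW$ with running cost $x^2+u^2$. At $(a,b)=(0,1)$ the optimal control is $u=-x$, with average cost $1$. At $(a,b)=(1,2)$ the same control produces the same trajectories, but the optimal cost is $(1+\sqrt5)/4\approx0.81$. A policy with sublinear regret on the first system probes too little to rule out the second with exponential confidence.

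The results below quantify the remedy. Near $(0,1)$, allow the average cost to exceed its optimum by a small $\varepsilon$. A controller that knows $(a,b)$ attains failure probability about $e^{-T\varepsilon^2/4}$. The best learning controller attains about $e^{-T\varepsilon^2/8}$, and it must keep probing forever.

### 1.2 Main Results and Contributions

Theorem 1 gives the exact value of the risk-sensitive adaptive control problem against an arbitrary continuous benchmark. Corollary 1 identifies two settings in which learning costs nothing. Theorem 2 gives the sharp local exponent when both drift matrices are unknown, and shows that sublinear regret is incompatible with a positive exponent.

The analysis has three main ingredients.

1. A geometric mean of likelihoods equals the likelihood of the mean system times a quadratic reward for information. Each prior therefore defines a single linear-quadratic problem.
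2. A tempered posterior combines the solutions of these problems into one policy, with arbitrarily small loss in the exponent.
3. A guard protects against large excursions of the state. It runs a safe policy on a virtual copy of the system and hands over to it when that copy becomes large. This is why Theorem 1 needs no smallness assumption on the risk parameter.

## 2. Relevant Literature

For known systems, exponential-of-quadratic control goes back to Jacobson (1973). It shares its Riccati equation with $H_\infty$ control (Doyle et al. 1989, Başar and Bernhard 1995).

For unknown linear diffusions, Duncan, Guo and Pasik-Duncan (1999) attain the optimal average cost. Hafshejani and Faradonbeh (2026) remove the initial stabilizer from the exponential stabilization guarantee of Faradonbeh et al. (2022), under a controllability condition. These guarantees bound the chance that one algorithm returns a destabilizing gain. They do not identify the best exponent over all policies. Lower bounds on expected regret appear in Simchowitz and Foster (2020) and Ziemann and Sandberg (2025). Like Theorem 2, they use systems that cannot be distinguished in closed loop (Polderman 1986).

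Duncan, Pasik-Duncan and Stettner (2001) construct nearly optimal risk-sensitive adaptive controls for Markov processes. In bandits, the conflict between small regret and light tails is studied by Fan and Glynn (2021) and Simchi-Levi, Zheng and Zhu (2022). Part (ii) of Theorem 2 is a control counterpart of that conflict.

The closest work in method is deterministic minimax adaptive control (Didinsky and Başar 1994, Rantzer 2021). Rantzer's sufficient conditions involve the average of two models and a penalty on their difference, which is a two-point analogue of our inequality. That theory concerns a worst-case gain, which corresponds to the threshold $\gamma^*$ below. We determine the stochastic value everywhere below the threshold.

Several ideas are borrowed. Reducing many objectives to their mixtures is due to Blackwell (1956); see also Shimkin and Shwartz (1993) and Aumann and Maschler (1995). We implement it with an exponential potential (Cesa-Bianchi and Lugosi 2006). Biasing a likelihood by the optimal cost is due to Kumar and Becker (1982). Subtracting uncertainty from a quadratic cost appears in optimistic algorithms (Abeille and Lazaric 2020, Bartos et al. 2026). Comparing exponents with a parameter-dependent benchmark follows Feder and Merhav (2002).

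## 3. Problem Statement

### 3.1 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For symmetric $M$, we put $|z|_M^2=z^\top Mz$, and $\underline\lambda(M),\overline\lambda(M)$ are its extreme eigenvalues. The letter $C$ denotes constants that may change from line to line.

For a continuous local martingale $N$, let $\mathcal E(N)=\exp(N-\langle N\rangle/2)$. Suppose $d\mathbb P'=\mathcal E(N)\,d\mathbb P''$ up to a stopping time, and $1/k+1/k'=1$. Since $\mathcal E(N)=\mathcal E(kN)^{1/k}e^{(k-1)\langle N\rangle/2}$, Hölder's inequality gives, for $Y\ge0$,

$$\mathbb E'Y\le\big(\mathbb E''[Y^{k'}e^{k\langle N\rangle/2}]\big)^{1/k'}.\tag{1}$$

### 3.2 Diffusion Control with an Energy Budget

The state $x\in\mathbb R^p$ and input $u\in\mathbb R^q$ form the vector $z=(x,u)$ and obey

$$dx_t=\theta^\top z_t\,dt+dW_t,\qquad x_0=0,\qquad\theta=[A,B]^\top .$$

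Here $W$ is a standard Wiener process. A positive definite noise covariance reduces to this case by a change of coordinates. The unknown $\theta$ lies in a known compact convex set $\Theta$ of stabilizable systems. The cost is

$$\mathcal C_T=\int_0^T|z_t|_Q^2\,dt,\qquad Q=\operatorname{diag}(Q_x,Q_u)\succ0 .$$

We use the weak formulation of partially observed control (Fleming and Pardoux 1982). A *policy* is a filtered probability space with measure $\mathbb P$, not depending on $\theta$, that carries a Wiener process $x$ and a progressively measurable, locally square-integrable $u$. We require the likelihood $\ell_\theta(t)=\mathcal E(\int\theta^\top z\cdot dx)_t$ to be a martingale for each $\theta\in\Theta$. The dynamics then hold under $\mathbb P_\theta=\ell_\theta\mathbb P$. This covers feedback and randomized policies. A policy does not know $T$.

Let $\Pi(\theta)$ be the usual stabilizing Riccati solution. The optimal gain is $K(\theta)=-Q_u^{-1}B^\top\Pi$, and the optimal average cost is $J(\theta)=\operatorname{tr}\Pi$.

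We study tail probabilities through $\mathbb E_\theta e^{\gamma\mathcal C_T/2}$. Let $\gamma^*$ be the supremum of those $\gamma$ for which some policy and some $b<\infty$ satisfy

$$\sup_{\theta\in\Theta}\mathbb E_\theta e^{\gamma\mathcal C_t/2}\le e^{b(1+t)}\quad\text{for all }t.\tag{2}$$

Lemma 1 shows that $\gamma^*>0$ for every such class $\Theta$.

For symmetric matrices $V$ and $P$, define the quadratic form

$$F(z;\theta,V,P)=z^\top(\gamma Q-V)z+2x^\top P\theta^\top z+|Px|^2 .$$

Let $V_{uu}$ be the input block of $V$. When $\gamma Q_u\succ V_{uu}$, define $\operatorname{Ric}_{\theta,V}(P)$ by $x^\top\operatorname{Ric}_{\theta,V}(P)x=\min_uF$.

We use two standard facts about a known system. Let $P^{(t)}$ solve $\dot P=\operatorname{Ric}_{\theta,0}(P)$ with $P^{(0)}=0$.

- The solution is increasing. While it exists, the minimum of $\mathbb E_\theta e^{\gamma\mathcal C_T/2}$ is $\exp(\frac12\int_0^T\operatorname{tr}P^{(t)}dt)$ (Jacobson 1973). Hence it is bounded if $\gamma<\gamma^*$.
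- If it is bounded for some parameter larger than $\gamma$, then at $\gamma$ it converges to a root $P_\gamma(\theta)\succ0$ of $\operatorname{Ric}_{\theta,0}$. With $K_\gamma=-(\gamma Q_u)^{-1}B^\top P_\gamma$, the matrix $A+BK_\gamma+P_\gamma$ is Hurwitz (Doyle et al. 1989; Başar and Bernhard 1995, Chapter 4).

By the implicit function theorem, $P_\gamma(\theta)/\gamma$ is smooth in $(\theta,\gamma)$ for $0\le\gamma<\gamma^*$, and equals $\Pi(\theta)$ at $\gamma=0$.

## 4. The Achievable Tail Bounds

For a prior $\mu$ on $\Theta$, write

$$\bar\theta=[\bar A,\bar B]^\top=\int\theta\,d\mu,\qquad V=\int(\theta-\bar\theta)(\theta-\bar\theta)^\top d\mu .$$

Put $\bar P=P_\gamma(\bar\theta)$, $\bar K=K_\gamma(\bar\theta)$ and $\bar D=\bar A+\bar B\bar K+\bar P$. Priors enter through the identity

$$\exp\int\log\ell_\theta(t)\,d\mu=\ell_{\bar\theta}(t)\exp\Big(-\frac12\int_0^t|z|_V^2\,ds\Big).\tag{3}$$

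**Definition 1.** A pair $(\mu,P)$, with $P$ symmetric, is *feasible* if $P\preceq\bar P$ and $F(\cdot\,;\bar\theta,V,P)$ is positive semidefinite. It is *strictly feasible* if both inequalities are strict.

**Theorem 1 (Achievable Exponents).** *Let $0<\gamma<\gamma^*$, and let $\varphi:\Theta\to\mathbb R$ be continuous. Then*

$$\inf_{\text{policies}}\ \limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\Big\{\frac1T\log\mathbb E_\theta e^{\gamma\mathcal C_T/2}-\varphi(\theta)\Big\}=\mathcal V_\gamma(\varphi),$$

*where*

$$\mathcal V_\gamma(\varphi)=\max_{(\mu,P)\text{ feasible}}\Big\{\frac12\operatorname{tr}P-\int\varphi\,d\mu\Big\}.$$

*The same number is the infimum of those $m$ for which some policy satisfies, for all large $T$,*

$$\mathbb P_\theta(\mathcal C_T>cT)\le\exp\{-T(\gamma c/2-\varphi(\theta)-m)\}\quad\text{for all }\theta\in\Theta\text{ and all }c.\tag{4}$$

The benchmark $\varphi$ is arbitrary, so the theorem describes every possible trade-off between the systems in $\Theta$. The maximization is finite-dimensional, because $\mu$ enters only through $\bar\theta$, $V$ and $\int\varphi\,d\mu$. For $\gamma>\gamma^*$ the value is infinite by definition.

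The class need not have a common stabilizing gain. For example, the trace and determinant conditions show that none exists for $A=\operatorname{diag}(1,2)$ and $B=(1,\beta)^\top$ with $\beta\in[1,2]$.

**Corollary 1 (When Learning Is Free).**

*(i) For every $\gamma<\gamma^*$, we have $\mathcal V_\gamma(0)=\max_\theta\frac12\operatorname{tr}P_\gamma(\theta)$. This is the worst-case value of a controller that is told $\theta$.*

*(ii) If all systems in $\Theta$ have the same $B$, then $\mathcal V_\gamma(\frac12\operatorname{tr}P_\gamma)=0$ for all sufficiently small $\gamma$. Thus one policy comes arbitrarily close to the known-system optimum at every $\theta$ simultaneously.*

**Proof.** The pairs $(\delta_\theta,P_\gamma(\theta))$ are feasible, which gives both lower bounds. For (i), use $P\preceq P_\gamma(\bar\theta)$ and $\bar\theta\in\Theta$. For (ii), Taylor's theorem gives $\operatorname{tr}\bar P-\int\operatorname{tr}P_\gamma\,d\mu\le C\gamma\operatorname{tr}V$, while Lemma 5 gives $\operatorname{tr}P\le\operatorname{tr}\bar P-c_1\operatorname{tr}V$. Take $\gamma\le c_1/C$. ∎

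The value in Theorem 1 is approached by the following policy.

> **Algorithm 1: Control with a tempered, cost-biased posterior**
>
> Inputs: a finite net $\Theta_0\subset\Theta$ and a temperature $\eta\in(0,1)$. Set $t_0=0$. For $n=0,1,\dots$:
>
> 1. Form $\mu_n(\theta)\propto[\ell_\theta(t_n)e^{-\varphi(\theta)t_n}]^\eta$ on $\Theta_0$, with mean $\bar\theta_n$ and covariance $V$.
> 2. Choose a nominal control as in Lemma 3. If the state is large, use the gain $\bar K$. Otherwise, if $V_{uu}$ clearly exceeds $\gamma Q_u$ in some direction, add a fast sinusoid in that direction. Otherwise, use the Riccati feedback for $\bar\theta_n$ with cost matrix $\gamma Q-sV$, where $s$ is slightly below $1$.
> 3. Run this control under the guard of Lemma 4 until the block ends, at time $t_{n+1}$.

### 4.1 Proof of Theorem 1

Feasible pairs with $\operatorname{tr}P$ bounded below form a compact set, so the maximum is attained. The same compactness, with the continuity of $P_\gamma$, gives

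$$\limsup_{\gamma'\downarrow\gamma}\mathcal V_{\gamma'}(\varphi)\le\mathcal V_\gamma(\varphi).\tag{5}$$

**Lower bound.** Take a policy whose limit superior is at most $m<\infty$. By Lemma 2, it suffices to show $\frac12\operatorname{tr}P-\int\varphi\,d\mu\le m$ for every strictly feasible pair.

Given a bounded deterministic matrix function $P_s$, let $\mathbb Q$ be the law under which the drift is $\bar\theta^\top z+P_sx$. Girsanov's theorem and Jensen's inequality give

$$2\log\mathbb E_\theta e^{\gamma\mathcal C_t/2}\ge\mathbb E_{\mathbb Q}\int_0^t\Big(\gamma|z|_Q^2-|(\bar\theta-\theta)^\top z+P_sx|^2\Big)ds.\tag{6}$$

To justify this, first stop when $|x|^2+\int|z|^2$ reaches $n$. The stopped inequality at $\theta=\bar\theta$ gives $\mathbb E_{\mathbb Q}\int|z|^2\le C+C\,\mathbb E_{\mathbb Q}\int|x|^2$ on bounded time intervals. Itô's formula and Gronwall's lemma then bound $\mathbb E_{\mathbb Q}(|x|^2+\int|z|^2)$ uniformly in $n$. So $\mathbb Q$ is a probability measure, and we may let $n\to\infty$.

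When $P_s=P$ on $[0,t]$, Itô's formula gives

$$\mathbb E_{\mathbb Q}\int_0^t\big(\gamma|z|_Q^2-|z|_V^2-|Px|^2\big)ds=t\operatorname{tr}P+\mathbb E_{\mathbb Q}\int_0^tF\,ds-\mathbb E_{\mathbb Q}|x_t|_P^2.\tag{7}$$

We first control the last term. Since $P\prec\bar P$, there is a $t^*$ with $P^{(t^*)}\succeq P$ for the system $\bar\theta$. Extend $P_s$ to $[t,t+t^*]$ by $P_s=P^{(t+t^*-s)}$, and apply (6) at $\theta=\bar\theta$ and time $t+t^*$. By Itô's formula and the Riccati equation, the added interval contributes at least $\mathbb E_{\mathbb Q}|x_t|^2_{P^{(t^*)}}$. Therefore

$$2\log\mathbb E_{\bar\theta}e^{\gamma\mathcal C_{t+t^*}/2}\ge t\operatorname{tr}P+\mathbb E_{\mathbb Q}\int_0^tF\,ds .$$

The left side is $O(t)$, and $F$ is positive definite. Hence, for $P_s\equiv P$, we have $\mathbb E_{\mathbb Q}\int_0^t|z|^2=O(t)$. In particular, $\mathbb E_{\mathbb Q}|x_t|^2$ is bounded along a sequence $t\to\infty$.

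Now average (6) over $\mu$. Its right side becomes the left side of (7). Dividing by $2t$ along that sequence gives $\int\varphi\,d\mu+m\ge\frac12\operatorname{tr}P$.

**Upper bound.** We prove the following statement.

> If $\mathcal V_\gamma(\varphi)\le0$, then for all $\kappa\in(0,1)$ and $\epsilon>0$ some policy satisfies $\mathbb E_\theta e^{\kappa\gamma\mathcal C_T/2}\le C(1+T)e^{(\varphi(\theta)+4\epsilon)T}$ for all $\theta$ and $T$.

This suffices. Apply it at $\gamma'\in(\gamma,\gamma^*)$ to $\varphi+\mathcal V_{\gamma'}(\varphi)$ with $\kappa=\gamma/\gamma'$, and use (5).

Point masses show that $\varphi>0$. Fix $\kappa_1\in(\kappa,1)$. For a prior $\mu$, put $\bar\varphi=\int\varphi\,d\mu$ and $M=\kappa_1\gamma Q-V$. Give a block of length $\tau$, started at $x_0$, the score

$$\mathcal H=\exp\Big\{\frac12\int_0^\tau|z|_M^2\,dt-(\bar\varphi+3\epsilon)\tau+\frac12|x_\tau|_{\bar P}^2-\frac12|x_0|_{\bar P}^2\Big\}.$$

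Lemma 4 provides positive constants $c_0,L_0,\rho_1,C$ with the following property. For every $\mu$ and every $|x_0|\le\rho_1$, there are a control and a stopping time $\tau\ge L_0$ such that

$$|x_\tau|\le\rho_1,\qquad\mathbb E_{\bar\theta}\mathcal H\le1-c_0,\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\big[e^{\gamma\mathcal C_\tau/2}+\tau\big]\le C.\tag{8}$$

Run Algorithm 1 with these blocks. Define

$$Y_\theta(t)=\ell_\theta(t)\,e^{\kappa_1\gamma\mathcal C_t/2-(\varphi(\theta)+3\epsilon)t},\qquad U_n=\Big(\sum_{\theta\in\Theta_0}Y_\theta(t_n)^\eta\Big)^{1/\eta}\exp\Big(\frac12|x_{t_n}|^2_{P_\gamma(\bar\theta_n)}\Big),$$

with $U_n=0$ if $t_n=\infty$. We claim that $U_n$ is a $\mathbb P$-supermartingale when $\eta$ is small.

Condition on the past at $t_n$, and let $\Delta_\theta$ be the increment of $\log Y_\theta$ over the next block. The first factor of $U_n$ is multiplied by $(\int e^{\eta\Delta_\theta}d\mu_n)^{1/\eta}$. Let $\mathcal G=\{\max_\theta|\Delta_\theta|\le N\}$.

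*Outside $\mathcal G$.* The multiplier is at most $\int e^{\Delta_\theta}d\mu_n$, and the second factor of $U_{n+1}$ is bounded. By Hölder's inequality and (8), this event contributes at most

$$C\int\mathbb E_\theta\big[e^{\kappa_1\gamma\mathcal C_\tau/2};\mathcal G^c\big]d\mu_n\le C\max_\theta\mathbb P_\theta(\mathcal G^c)^{1-\kappa_1}$$

to the mean of $U_{n+1}/U_n$. Under each $\mathbb P_\theta$ we have $\max_{\theta'}|\Delta_{\theta'}|\le C(\tau+\mathcal C_\tau+|\int_0^\tau z\,dW^\top|)$, which has bounded mean by (8). So a large $N$ makes the contribution at most $c_0/2$.

*On $\mathcal G$.* Hoeffding's lemma bounds the multiplier by $\exp(\int\Delta_\theta\,d\mu_n+\eta N^2/2)$. Also $|\bar\theta_{n+1}-\bar\theta_n|\le C(e^{2\eta N}-1)$ and $|x_{t_{n+1}}|\le\rho_1$. By (3), the contribution is at most $(1+o(1))\mathbb E_{\bar\theta_n}\mathcal H$ as $\eta\to0$, uniformly in the past. For small $\eta$ this is at most $1-c_0/2$, which proves the claim.

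Since $Y_\theta(t_n)\le U_n$, every $\theta\in\Theta_0$ satisfies

$$\mathbb E_\theta\exp\{\kappa_1\gamma\mathcal C_{t_n}/2-(\varphi(\theta)+3\epsilon)t_n\}\le U_0 .$$

The time $T$ falls in one of the first $1+T/L_0$ blocks. Sum over these possibilities, using (8) for the block that contains $T$. This gives

$$\mathbb E_\theta e^{\kappa_1\gamma\mathcal C_T/2}\le C(1+T)e^{(\varphi(\theta)+3\epsilon)T},\qquad\theta\in\Theta_0 .$$

Finally, fix $k'\in(1,\kappa_1/\kappa)$ with conjugate exponent $k$. Choose $\Theta_0$ so that each $\theta\in\Theta$ has a neighbor $\theta'\in\Theta_0$ with

$$\varphi(\theta')\le\varphi(\theta)+\epsilon,\qquad k'\kappa\gamma+k|\theta-\theta'|^2/\underline\lambda(Q)\le\kappa_1\gamma .$$

Inequality (1) transfers the bound from $\theta'$ to $\theta$, and the statement follows.

**Tail bounds.** Markov's inequality gives (4) for every $m>\mathcal V_\gamma(\varphi)$. Conversely, integrating (4) gives $\mathbb E_\theta e^{\kappa\gamma\mathcal C_T/2}\le e^{\kappa(\varphi(\theta)+m)T}/(1-\kappa)$ for $\kappa<1$. A pair that is strictly feasible at $\gamma$ remains so at $\kappa\gamma$ for $\kappa$ near $1$. The lower bound then gives $\frac12\operatorname{tr}P\le\kappa(\int\varphi\,d\mu+m)$. Let $\kappa\uparrow1$ and apply Lemma 2. ∎

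## 5. The Price of Learning

We now let both drift matrices be unknown. For a stabilizable $\theta$, let $D=A+BK(\theta)$, and let $\Gamma$ solve $D\Gamma+\Gamma D^\top+I=0$. Put

$$S=\Pi\Gamma\Pi,\qquad\Upsilon=\operatorname{tr}S+q\,\overline\lambda(S).$$

Fix a stabilizable $\theta_0$, and let $\Theta_r$ be the closed ball of small radius $r$ around it. The best failure exponent at tolerance $\varepsilon$ is

$$I_r(\varepsilon)=\sup_{\text{policies}}\ \liminf_{T\to\infty}\ -\frac1T\log\sup_{\theta\in\Theta_r}\mathbb P_\theta\big(\mathcal C_T>(J(\theta)+\varepsilon)T\big).$$

**Theorem 2 (Sharp Local Exponent).** *Evaluate $\Upsilon$ at $\theta_0$.*

*(i) As $\varepsilon\downarrow0$, with $C$ independent of $r$,*

$$(1-Cr-o(1))\frac{\varepsilon^2}{8\Upsilon}\le I_r(\varepsilon)\le(1+o(1))\frac{\varepsilon^2}{8\Upsilon}.$$

*(ii) Suppose a policy has $\mathcal C_T/T\to J(\theta_0)$ in $\mathbb P_{\theta_0}$-probability. Then for each small $\varepsilon$ there is a $\theta\in\Theta_r$ with*

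$$\limsup_{T\to\infty}\frac1T\log\mathbb P_\theta\big(\mathcal C_T>(J(\theta)+\varepsilon)T\big)=0 .$$

For comparison, differentiating the equation for $P_\gamma/\gamma$ at $\gamma=0$ gives

$$\operatorname{tr}P_\gamma=\gamma J+\gamma^2\operatorname{tr}S+O(\gamma^3).\tag{9}$$

By Markov's inequality, a controller that knows $\theta_0$ attains the exponent $\varepsilon^2/(8\operatorname{tr}S)$ to leading order. Learning divides this by $1+q\overline\lambda(S)/\operatorname{tr}S$. The factor is exactly $2$ for every scalar system, and it is $(p+q)/p$ when $S$ is a multiple of the identity.

Part (ii) applies to TS, and to any other policy, wherever it has sublinear regret. Exponential reliability requires regret that grows linearly in time.

### 5.1 Proof of Theorem 2

**Achievability.** Take a feasible pair for $\Theta_r$. Put $\Delta_B=B-\bar B$, $\Delta_D=A-\bar A+\Delta_BK(\bar\theta)$ and $\alpha=\int|\Delta_D|^2d\mu$. By Lemma 5 and $\bar K=K(\bar\theta)+O(\gamma)$,

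$$\int\Delta_B^\top\Delta_B\,d\mu\preceq\gamma Q_u,\qquad\operatorname{tr}P\le\operatorname{tr}\bar P-c_1\alpha/2+O(\gamma^3).$$

Average the expansion of Lemma 6 around $\bar\theta$. Its linear term has mean zero and $|\Delta_B|\le2r$, so

$$J(\bar\theta)-\int J\,d\mu\le\gamma q\,\overline\lambda(S(\bar\theta))+C(\alpha+\sqrt{\alpha\gamma}+r\gamma).$$

For small $\gamma$, we have $C\gamma(\alpha+\sqrt{\alpha\gamma})-c_1\alpha/2\le O(\gamma^3)$ uniformly in $\alpha$. Combining these bounds with (9) gives

$$\mathcal V_\gamma(\gamma J/2)\le\tfrac12\gamma^2(\Upsilon+Cr)+O(\gamma^3).$$

Theorem 1 gives $I_r(\varepsilon)\ge\gamma\varepsilon/2-\mathcal V_\gamma(\gamma J/2)$. Choose $\gamma=\varepsilon/(2\Upsilon)$.

**Converse.** All system matrices are now evaluated at $\theta_0$. A policy with a positive exponent has $\mathbb P_{\theta_0}(\mathcal C_T\le(J+\varepsilon)T)\to1$.

*Limiting design.* Let $G_T=T^{-1}\int_0^Tzz^\top dt$. Averaging $|x_t|^2$ over $[n,2n]$ on the event $\{\mathcal C_{2n}\le2n(J+\varepsilon)\}$ gives deterministic times $T_n\to\infty$ with $|x_{T_n}|^2/T_n\to0$ in probability. Also $T^{-1}\int_0^Tz\,dW^\top\to0$ in probability.

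Along a subsequence, $G_{T_n}$ converges in law. Fix a point $G\succeq0$ in the support of the limit. Itô's formula for $xx^\top$ shows that

$$AG_{xx}+BG_{ux}+(AG_{xx}+BG_{ux})^\top+I=0,\qquad\operatorname{tr}(QG)\le J+\varepsilon.\tag{10}$$

Suppose $\theta=\theta_0+\Delta\in\Theta_r$ satisfies $J(\theta)+\varepsilon<\operatorname{tr}(QG)$. Then $G_{T_n}$ being near $G$ is a failure under $\theta$. This event has $\mathbb P_{\theta_0}$-probability bounded below. Changing measure on it shows that

$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta\big(\mathcal C_T>(J(\theta)+\varepsilon)T\big)\le\frac12\operatorname{tr}(\Delta^\top G\Delta).\tag{11}$$

*Structure of $G$.* Equation (10) forces $G_{xx}\succ0$. Put $K_G=G_{ux}G_{xx}^{-1}$, $\Omega=G_{uu}-K_GG_{xx}K_G^\top\succeq0$ and $e=\operatorname{tr}(Q_u\Omega)$. The Riccati equation and (10) give

$$\operatorname{tr}(QG)=J+e+\operatorname{tr}\big((K_G-K)^\top Q_u(K_G-K)G_{xx}\big).$$

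Hence $0\le e\le\varepsilon$ and $(K_G-K)G_{xx}=O(\sqrt\varepsilon)$. Then (10) gives $G_{xx}=\Gamma+O(\sqrt\varepsilon)$, and so $K_G=K+O(\sqrt\varepsilon)$.

*The alternative.* Write $\lambda=\overline\lambda(S)$, with unit eigenvector $\xi$. Choose $\zeta$ with $\zeta^\top Q_u^{-1}\zeta=1$ and $\zeta^\top\Omega\zeta\le e/q$. Fix $\delta>0$, put $\varepsilon'=(1+\delta)\varepsilon$, and define

$$t=\min\Big\{\frac e{q\lambda},\frac{\varepsilon'-e}{2\operatorname{tr}S}\Big\},\qquad\beta^2\lambda=\varepsilon'-e-2t\operatorname{tr}S .$$

Take $\Delta_B=\pm\beta\xi\zeta^\top$ and $\Delta_A=-t\Pi-\Delta_BK_G$. Then $\Delta_A+\Delta_BK=-t\Pi-\Delta_B(K_G-K)=O(\varepsilon)$. For one choice of sign, Lemma 6 gives

$$J(\theta)\le J-2t\operatorname{tr}S-\beta^2\lambda+O(\varepsilon^{3/2})=J+e-\varepsilon'+O(\varepsilon^{3/2}).$$

So (11) applies for small $\varepsilon$. Its right side is at most

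$$\tfrac12t^2\operatorname{tr}S+\frac{\beta^2e}{2q}+O(\varepsilon^{5/2}).$$

We have $e\ge q\lambda t$, with equality unless $\beta=0$. The first two terms therefore sum to

$$\tfrac12t^2\operatorname{tr}S+\tfrac12t(\varepsilon'-e-2t\operatorname{tr}S)\le\tfrac12t\varepsilon'-\tfrac12t^2\Upsilon\le\frac{\varepsilon'^2}{8\Upsilon}.$$

All error terms are uniform in $G$, and $\delta$ is arbitrary. This proves (i).

In (ii) we have $\operatorname{tr}(QG)=J$. Thus $\Omega=0$ and $t=0$, and the right side of (11) is zero. ∎

## 6. Concluding Remarks

On the exponential scale, the conflict between learning and regulation is described by one Riccati inequality and a least favorable prior. The prior's mean gives the system to control, and its covariance measures the value of probing. When both drift matrices are unknown, the local price of learning is the single term $q\overline\lambda(S)$.

The results are asymptotic in $T$, and we make no claim that Algorithm 1 is computationally efficient. The threshold $\gamma^*$ is shown to be positive but is not computed. Convexity of $\Theta$ is used in both halves of Theorem 1, and the lower bound uses the fact that policies do not know the horizon. Nonconvex classes, known horizons and partial observation remain open.

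## References

Abeille M, Lazaric A (2020) Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. *ICML*.

Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information*. MIT Press.

Bartos M, Lee BD, Treven L, Krause A, Dörfler F, Zeilinger MN (2026) Optimistic online LQR via intrinsic rewards. arXiv:2603.28938.

Başar T, Bernhard P (1995) *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Didinsky G, Başar T (1994) Minimax adaptive control of uncertain plants. *IEEE CDC*.

Doyle JC, Glover K, Khargonekar PP, Francis BA (1989) State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Trans. Automat. Control* 34.

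Duncan TE, Guo L, Pasik-Duncan B (1999) Adaptive continuous-time linear quadratic Gaussian control. *IEEE Trans. Automat. Control* 44.

Duncan TE, Pasik-Duncan B, Stettner Ł (2001) Risk sensitive adaptive control of discrete time Markov processes. *Probab. Math. Statist.* 21.

Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.

Faradonbeh MKS, Shirani S, Bayati M (2022) Analysis of Thompson sampling for controlling unknown linear diffusion processes. arXiv:2206.09977.

Feder M, Merhav N (2002) Universal composite hypothesis testing: A competitive minimax approach. *IEEE Trans. Inform. Theory* 48.

Fleming WH, Pardoux E (1982) Optimal control for partially observed diffusions. *SIAM J. Control Optim.* 20.

Fu M, Barmish BR (1986) Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control* 31.

Hafshejani RS, Faradonbeh MKS (2026) A comprehensive analysis of learning-based control policies for stochastic continuous-time systems. arXiv:2612.02657.

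Jacobson DH (1973) Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control* 18.

Kumar PR, Becker A (1982) A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.

Polderman JW (1986) On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.* 8.

Rantzer A (2021) Minimax adaptive control for a finite set of linear systems. *L4DC*.

Shimkin N, Shwartz A (1993) Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control* 38.

Simchi-Levi D, Zheng Z, Zhu F (2022) A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*.

Simchowitz M, Foster DJ (2020) Naive exploration is optimal for online LQR. *ICML*.

Ziemann I, Sandberg H (2025) Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Automat. Control* 70.

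## Appendix A. Auxiliary Lemmas in the Proof of Theorem 1

### A.1 Exponential moments without a stabilizing gain

**Lemma 1.** *We have $\gamma^*>0$.*

**Proof.** We use switching control, in the spirit of Fu and Barmish (1986). By compactness, there are gains $K_0,\dots,K_{m-1}$ and a time $L$ such that each $\theta$ has an index $i(\theta)$ with $\|e^{(A+BK_{i(\theta)})L}\|\le1/4$. Hold one gain on each interval of length $L$. Advance the index modulo $m$ whenever the state's norm fails to halve.

Put $a_n=|x_{nL}|$ and $\omega_n=\sup_{t\le L}|W_{nL+t}-W_{nL}|$. For some $G\ge1$, the state on interval $n$ has norm at most $Ga_n/2+C\omega_n$. Let $j_n\in\{0,\dots,m-1\}$ be the number of advances needed to reach $i(\theta)$, and put $v_n=G^{j_n}a_n$. We claim that

$$v_{n+1}\le v_n/2+C\omega_n .$$

This is immediate if there is no advance, or if there is an advance with $j_n>0$. If there is an advance with $j_n=0$, then $a_n/2<a_{n+1}\le a_n/4+C\omega_n$, so $a_{n+1}\le2C\omega_n$.

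It follows that $\mathcal C_{nL}\le C\sum_{j<n}\omega_j^2$. The $\omega_j$ are independent and identically distributed with Gaussian tails, so (2) holds for small $\gamma$. ∎

### A.2 Strictly feasible pairs

Write $X=\bar P-P$ and $v=u-\bar Kx$. The equation for $\bar P$ gives

$$F(z;\bar\theta,V,P)=\gamma|v|^2_{Q_u}-|z|_V^2-2x^\top X(\bar Dx+\bar Bv)+|Xx|^2=:f_{V,X}(x,v).\tag{12}$$

Let $Y_1,Y_2\succ0$ solve $\bar DY_1+Y_1\bar D^\top=-I$ and $\bar D^\top Y_2+Y_2\bar D=-I$. For $0<s<1$, the prior $\mu_s=s\mu+(1-s)\delta_{\bar\theta}$ has mean $\bar\theta$ and covariance $sV$.

**Lemma 2.** *If $(\mu,P)$ is feasible and $0<s<1$, then $(\mu_s,P')$ is strictly feasible for some $P'$ arbitrarily close to $P$.*

**Proof.** For small $a>0$, put $X_a=X(I+aY_1X)^{-1}\succeq0$. Given $(x,v)$, put $\xi=X_ax$ and $x'=x-aY_1\xi$, so that $\xi=Xx'$. Let $z'=(x',\bar Kx'+v)$. Then

$$f_{sV,X_a}(x,v)=f_{V,X}(x',v)+a|\xi|^2+|z'|_V^2-s|z|_V^2 .$$

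Since $|z'-z|\le Ca|\xi|$, for small $a$ this is at least $\frac a2|\xi|^2+\frac{1-s}2|z|_V^2$. On the null space of $f_{sV,X_a}$ we therefore have $X_ax=0$ and $|z|_V=0$. Then (12) gives $v=0$.

On that null space, the derivative of $f_{sV,X_a+\delta Y_2}$ at $\delta=0$ equals $|x|^2$. So $f_{sV,X_a+\delta Y_2}$ is positive definite for small $\delta>0$. Take $P'=\bar P-X_a-\delta Y_2$. ∎

### A.3 Nominal controls

In this subsection and the next, $\mathcal V_\gamma(\varphi)\le0$, and $M$, $\bar\varphi$ and $\mathcal H$ are as in Section 4.1.

A *plan* for $\mu$ consists of a length $L$ and deterministic functions $P_t,K_t,R_t,M_t,g_t$. We require that $P_t$ is Lipschitz, $P_t\preceq\bar P$, $R_t\succ0$ and $M\preceq M_t\preceq\gamma Q$. We also require, for all $z$ and almost all $t$,

$$|z|_{M_t}^2+2x^\top P_t\bar\theta^\top z+|P_tx|^2+x^\top\dot P_tx=|u-K_tx|_{R_t}^2 .$$

For $t\ge L$, the five functions take the *resting values* $(\bar P,\bar K,\gamma Q_u,\gamma Q,0)$.

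If $dx=\bar\theta^\top z\,dt+dW$ and $\tau\ge L$, Itô's formula gives

$$\begin{aligned}&\exp\Big\{\frac12\int_0^\tau|z|_{M_t}^2\,dt+\frac12|x_\tau|^2_{\bar P}-\frac12|x_0|^2_{P_0}\Big\}\\&\qquad=\exp\Big\{\frac12\int_0^\tau\big(\operatorname{tr}P_t+|u-K_tx|^2_{R_t}\big)dt\Big\}\;\mathcal E\Big(\int P_tx\cdot dW\Big)_\tau.\end{aligned}\tag{13}$$

**Lemma 3.** *There are $c_0,\rho>0$ such that each $(\mu,x_0)$ has a plan for which the control $u=K_tx+g_t$, with $\tau=L$, gives $\mathbb E_{\bar\theta}\mathcal H\le1-2c_0$. These plans are uniformly bounded, and their lengths lie in a finite set of positive numbers. If $|x_0|>\rho$, the plan is always at rest and $\|e^{\bar Dt}\|\le1/2$ for $t\ge L$.*

**Proof.** Let $\mathbb Q$ add $P_tx$ to the drift. By (13),

$$\mathbb E_{\bar\theta}\mathcal H\le\exp\Big\{\frac12\int_0^L(\operatorname{tr}P_t+|g_t|^2_{R_t})\,dt-(\bar\varphi+3\epsilon)L\Big\}\;\mathbb E_{\mathbb Q}\exp\Big\{-\frac12\int_0^L|z|^2_{M_t-M}\,dt\Big\}.$$

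Fix $s<1$ with $(1-s)(\max\varphi-\min\varphi)\le\epsilon$, and put $\delta=(1-s)\gamma\underline\lambda(Q_u)/2$.

*Case 1: $|x_0|>\rho$.* Use the resting values. By compactness, one $L$ gives the stated contraction for all $\bar\theta$. Since $M_t-M\succeq(1-\kappa_1)\gamma Q$, the last expectation tends to zero uniformly as $|x_0|\to\infty$. Choose $\rho$ so that the bound is at most $1/2$.

*Case 2: $|x_0|\le\rho$, and $w^\top(\gamma Q_u-V_{uu})w<-\delta$ for a unit vector $w$.* Take $L=1$ and the resting values, except that $g_t=a\sin(\omega t)w$ on $[0,1)$. Here $M_t-M\succeq V$.

Integration by parts shows that $\int_0^1\sin(\omega t)x_t\,dt\to0$ in probability as $\omega\to\infty$, uniformly in $(\mu,x_0)$. Hence $\int_0^1|z|_V^2\ge a^2w^\top V_{uu}w/2-o(1)$ in probability. By bounded convergence, the limit superior of the bound is at most $Ce^{-\delta a^2/4}$. Choose $a$, and then $\omega$, to make the bound at most $1/2$.

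*Case 3: $|x_0|\le\rho$ and $\gamma Q_u-V_{uu}\succeq-\delta I$.* Then $\gamma Q_u-sV_{uu}\succeq\delta I$. Solve

$$\dot N=\operatorname{Ric}_{\bar\theta,sV}(N),\qquad N(0)=\bar P .$$

We have $\dot N(0)\preceq0$, and $\dot N$ satisfies a homogeneous Lyapunov differential equation. So $N$ is nonincreasing. We claim that for some $L$,

$$\frac12\int_0^L\operatorname{tr}N(t)\,dt<(\bar\varphi+2\epsilon)L.\tag{14}$$

There are three possibilities.

- If $N$ is bounded, it converges to an equilibrium $N_\infty$. The pair $(\mu_s,N_\infty)$ is feasible, so $\frac12\operatorname{tr}N_\infty\le\int\varphi\,d\mu_s\le\bar\varphi+\epsilon$.
- If $N$ exists for all time and is unbounded, then $\operatorname{tr}N\to-\infty$.
- If $N$ blows up in finite time, then $|\dot N|\le C(1+|N|)^2$ forces $\int|N|=\infty$. Since $N\preceq\bar P$, this gives $\int\operatorname{tr}N=-\infty$.

Each possibility yields (14). On $[0,L)$, take $P_t=N(L-t)$, $M_t=\gamma Q-sV$, $R_t=\gamma Q_u-sV_{uu}$ and $g_t=0$, with $K_t$ the minimizing gain. The bound is then at most $e^{-\epsilon L}$.

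Existence of $N$ on $[0,L]$ and inequality (14) are open conditions on $(\bar\theta,V,\bar\varphi)$. In Case 3 these triples range over a compact set. A finite cover gives finitely many lengths, uniform bounds and a measurable choice of plan. ∎

### A.4 Guarding against large excursions

The nominal control may be unsafe for systems far from $\bar\theta$. Starting a safe policy only after the state has grown could cost more than the rarity of that event offsets. We therefore run the safe policy virtually from the start of the block.

**Lemma 4.** *There are constants $L_0,\rho_1,C>0$ such that every $\mu$ and every $|x_0|\le\rho_1$ admit a control and a stopping time $\tau\ge L_0$ satisfying (8).*

**Proof.** Fix $\gamma<\gamma''<\gamma'<\gamma^*$ and a policy satisfying (2) at $\gamma'$. Denote its state, input, cost and laws by $y$, $u^\circ$, $\mathcal C^\circ$ and $\mathbb P^\circ_\theta$, and put $z^\circ=(y,u^\circ)$. Take the plan of Lemma 3, and let $\tau^\circ$ be the first $t\ge L$ with $|y_t|\le\rho_0$.

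On $\{\tau^\circ\ge L+n\}$ we have $\mathcal C^\circ_{L+n}\ge\underline\lambda(Q)\rho_0^2n$. So for large $\rho_0$,

$$\sup_\theta\mathbb E^\circ_\theta e^{\gamma''\mathcal C^\circ_{\tau^\circ}/2}\le\sum_{n\ge0}e^{b(L+n+2)-(\gamma'-\gamma'')\underline\lambda(Q)\rho_0^2n/2}\le C.\tag{15}$$

Also $\tau^\circ\le L+C\,\mathcal C^\circ_{\tau^\circ}$.

*Construction.* For a threshold $h\ge1+\rho_0^2$, let $\chi$ be the first time that $|y_t|^2+\int_0^t|z^\circ|^2$ reaches $h$. Put $\tau=L$ if $\chi\ge L$, and $\tau=\tau^\circ$ otherwise. Starting from $\tilde x_0=x_0$, define

$$\tilde u=K_t\tilde x+\mathbf 1_{\{t<\chi\}}(g_t+K_ty-u^\circ),\qquad\dot{\tilde x}=(\bar A+P_t)\tilde x+\bar B\tilde u .$$

The actual state and input are $x=y+\tilde x$ and $u=u^\circ+\tilde u$. Thus

$$u-K_tx=g_t\ \text{ before }\chi,\qquad u-K_tx=u^\circ-K_ty\ \text{ after }\chi.\tag{16}$$

The matrix $\bar A+\bar BK_t+P_t$ is bounded, and it equals the Hurwitz matrix $\bar D$ after time $L$. Hence, on every path,

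$$\int_0^\tau(|\tilde x|^2+|\tilde u|^2)\,dt\le C(|x_0|^2+h),\qquad|x_\tau|\le C|x_0|+C\sqrt h.\tag{17}$$

If $|x_0|>\rho$, the coefficient of $|x_0|$ in the second bound is $1/2$. So for each $h$ there is a ball, of radius $\rho_1$, that the block maps into itself.

Multiply the reference measure of the safe policy by $\mathcal E(-\int\dot{\tilde x}\cdot dy)$. By (17), this is a valid change of measure. It does not depend on $\theta$, and it makes $x-x_0$ a Wiener process. The block is therefore a policy in the sense of Section 3.2. Successive blocks use fresh copies of this probability space.

*Moments.* Under $\mathbb P_\theta$,

$$dy=(\theta^\top z^\circ+\psi)\,dt+dW,\qquad\psi=A\tilde x+B\tilde u-\dot{\tilde x}.$$

Thus $d\mathbb P_\theta/d\mathbb P_\theta^\circ=\mathcal E(\int\psi\cdot dW^\circ)$, where $W^\circ=y-\int\theta^\top z^\circ dt$. For $|x_0|\le\rho_1$, (17) bounds $\int_0^\tau|\psi|^2$ by a constant. It also gives $\mathcal C_\tau\le(1+\iota)\mathcal C^\circ_{\tau^\circ}+C_\iota$ for every $\iota>0$. Apply (1) with $k'(1+\iota)\gamma\le\gamma''$, and then (15). This proves the third bound in (8).

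*Score.* On $\{\chi\ge L\}$ the control is the nominal one. By Lemma 3, this event contributes at most $1-2c_0$ to $\mathbb E_{\bar\theta}\mathcal H$.

At $\theta=\bar\theta$ we have $\psi=-P_t\tilde x$ and $dW=dW^\circ+P_t\tilde x\,dt$. Expanding the exponents gives

$$\mathcal E\Big(\int P_tx\cdot dW\Big)\,\frac{d\mathbb P_{\bar\theta}}{d\mathbb P^\circ_{\bar\theta}}=\mathcal E\Big(\int P_ty\cdot dW^\circ\Big).$$

By (16),

$$\int_0^\tau|u-K_tx|_{R_t}^2\,dt\le C+\int_0^\tau|u^\circ-K_ty|_{R_t}^2\,dt .$$

Apply (13) to $(x,u)$, use the last two displays, and then apply (13) in reverse to $(y,u^\circ)$. Since $M\preceq M_t\preceq\gamma Q$, $P_0\preceq\bar P$, $\bar\varphi>0$ and $|y_{\tau^\circ}|\le\rho_0$, we obtain

$$\mathbb E_{\bar\theta}[\mathcal H;\chi<L]\le C\,\mathbb E^\circ_{\bar\theta}\big[e^{\gamma\mathcal C^\circ_{\tau^\circ}/2};\chi<L\big].$$

Here $C$ depends on neither $h$ nor $x_0$. Markov's inequality gives $\mathbb P^\circ_{\bar\theta}(\chi<L)\le C/h$. By (15) and Hölder's inequality, the right side is at most $c_0$ for large $h$. Fix such an $h$, and then $\rho_1$. Let $L_0$ be the shortest plan length. ∎

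## Appendix B. Lemmas in the Proofs of Corollary 1 and Theorem 2

### B.1 Feasible priors are concentrated

**Lemma 5.** *There is a $c_1>0$ such that, for all sufficiently small $\gamma$, every feasible pair satisfies $V_{uu}\preceq\gamma Q_u$ and*

$$\operatorname{tr}P\le\operatorname{tr}\bar P-c_1\int|A-\bar A+(B-\bar B)\bar K|^2\,d\mu .$$

**Proof.** Setting $x=0$ in (12) gives the first claim. Setting $v=0$ gives

$$X^2-X\bar D-\bar D^\top X\succeq Z^\top VZ,\qquad Z=[I,\bar K^\top]^\top .$$

Take the trace against $Y_1$ to get

$$\operatorname{tr}X+\operatorname{tr}(X^2Y_1)\ge\underline\lambda(Y_1)\operatorname{tr}(Z^\top VZ).$$

The last trace is the integral in the statement. It is bounded uniformly in $\mu$ and small $\gamma$, as are $Y_1$ and $Y_1^{-1}$. If $\operatorname{tr}X\le1$, the left side is at most $C\operatorname{tr}X$, which gives the claim. If $\operatorname{tr}X>1$, the claim follows from boundedness of the integral. ∎

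### B.2 Curvature of the optimal cost

**Lemma 6.** *Perturb a stabilizable $\theta$ by $\Delta=[\Delta_A,\Delta_B]^\top$, and put $\Delta_D=\Delta_A+\Delta_BK(\theta)$. Locally uniformly in $\theta$,*

$$J(\theta+\Delta)=J+2\operatorname{tr}(\Pi\Delta_D\Gamma)-\operatorname{tr}(Q_u^{-1}\Delta_B^\top S\Delta_B)+O\big(|\Delta_D|^2+|\Delta_D||\Delta_B|+|\Delta_B|^3\big).$$

**Proof.** The average cost of the old gain $K$ on the new system depends only on $D+\Delta_D$. It equals $J+2\operatorname{tr}(\Pi\Delta_D\Gamma)+O(|\Delta_D|^2)$. By completing the square, it exceeds $J(\theta+\Delta)$ by

$$\operatorname{tr}\big((K'-K)^\top Q_u(K'-K)\Gamma'\big).$$

Here $K'=K(\theta+\Delta)$, and $\Gamma'=\Gamma+O(|\Delta_D|)$ is the stationary covariance under $K$.

The derivative $\Pi'$ of $\Pi$ in the direction $\Delta$ solves

$$D^\top\Pi'+\Pi'D+\Delta_D^\top\Pi+\Pi\Delta_D=0,$$

as in the optimality-manifold lemma of Faradonbeh et al. (2022). Therefore $K'-K=-Q_u^{-1}\Delta_B^\top\Pi+O(|\Delta_D|+|\Delta_B|^2)$. Substituting this proves the expansion. ∎
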